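# The Approximability of Local Monotonicity in Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether an arc of a probabilistic network is monotone depends on how the values of its endpoints are ordered. Kwisthout, Bodlaender and Tel showed that choosing these orderings to maximize the number of monotone arcs is NP-hard and APX-hard. They also showed that maximizing the number of nodes with only monotone incoming arcs is NP-hard. We determine how well both problems can be approximated, for explicit probability tables and every fixed bound $k\ge3$ on the number of values per variable.

The arc problem has exactly the same approximation threshold as Max-2-CSP over $k!/2$ letters. Hence a randomized algorithm achieves ratio $O((k-1)!/\log k)$, and improving on this by more than an absolute constant factor is NP-hard. The node problem is not in APX unless P = NP, even for $k=3$. On networks with $N$ table entries it can be approximated within $2N^{\theta}$, where $\theta=\log(k!/2)/\log(k\cdot k!/2)$, and this exponent is optimal unless NP ⊆ BPP. We also show that deciding whether *all* arcs can be made monotone takes polynomial time for $k\le3$ and is NP-complete for $k\ge4$. Without a bound on the number of values, it is NP-complete for a single arc.

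## 1 Introduction

Experts who help to build a probabilistic network can often say in which direction one variable affects another: a worse test result, for instance, should make an advanced stage of a disease more probable. Checking such a statement for a network as a whole is highly intractable [vdGBF04]. A practical alternative is to give each arc a sign and to propagate these signs, as in qualitative networks [Wel90]. Every arc that is not monotone weakens the conclusions that can be drawn in this way.

The sign of an arc is defined only after the values of its endpoints have been ordered. For a variable whose values are, say, the organs that a tumor may invade, the modeller has to choose this ordering. The choice can be severely constrained. The arc in Table 1 is monotone for $x_1<x_2<x_3$ and $y_1<y_2<y_3$ and, apart from reversals, for no other orderings. Several such arcs at one node can make conflicting demands.

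| $\Pr(Y\mid X)$ | $y_1$ | $y_2$ | $y_3$ |
|---|---|---|---|
| $x_1$ | 0.6 | 0.2 | 0.2 |
| $x_2$ | 0.2 | 0.5 | 0.3 |
| $x_3$ | 0.1 | 0.2 | 0.7 |

Table 1: An arc that determines the orderings of both endpoints

Kwisthout, Bodlaender and Tel [KBT07, KBT08] studied the resulting problems. Local Monotonicity asks whether all arcs can be made monotone. Max-Local Monotonicity maximizes the number of monotone arcs, and Max-Nodes-Local Monotonicity maximizes the number of nodes whose incoming arcs are all monotone. Their main theorem [KBT08, Theorem 9] says that the decision versions of both maximization problems are NP-complete, already with three values per variable. They prove that the arc version is APX-hard and leave open whether it is in APX. For Local Monotonicity they give an algorithm that is exponential in the treewidth, but no classification. We know of no later improvement of these results. The corresponding ordering problem for global monotonicity is treated in [Kwi07].

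In this paper we strengthen both halves of their theorem to lower bounds that are matched by algorithms. Let $k\geq3$ be a fixed bound on the number of values, let $q=k!/2$, and let $N$ be the number of entries in the explicitly given tables.

* **Arcs.** Max-Local Monotonicity has the same approximation threshold as Max-2-CSP over $q$ letters (Theorem 10). The bounds of Kindler, Kolla and Trevisan [KKT16] and of Manurangsi, Nakkiran and Trevisan [MNT22] for the latter problem therefore apply. They give a randomized algorithm and an NP-hardness bound whose ratios are both $\Theta((k-1)!/\log k)$ (Corollary 11).
* **Nodes.** Max-Nodes-Local Monotonicity can be approximated within $2N^\theta$, where $\theta=\log q/\log(kq)$ (Theorem 12). No smaller exponent is possible unless NP ⊆ BPP, and some fixed power of $N$ is NP-hard to achieve (Theorem 13). For three values, $\theta=1/2$.
* **All arcs.** Local Monotonicity is in P for $k\le3$ (Theorem 5). For $k\ge4$ it is NP-complete with two parents per node. Even on networks in which all arcs can be made monotone, approximating Max-Local Monotonicity within $2^{\Omega(k)}$ is NP-hard (Theorem 6 and Corollary 7).

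If the number of values is not bounded, Local Monotonicity is NP-complete on two nodes (Theorem 8). So Max-Local Monotonicity is in APX for every fixed $k$, but has no finite approximation ratio in general unless P = NP.

Section 2 contains definitions, the published results that we use, and our constructions of probability tables. We treat Local Monotonicity in Section 3, the arc problem in Section 4, and the node problem in Section 5. Section 6 concludes with open questions.

## 2 Preliminaries

A network $\mathcal B=(\mathbf G,\Gamma)$ consists of an acyclic directed graph $\mathbf G=(\mathbf V,\mathbf A)$ and a rational conditional probability table for each node. We write $\Omega(X)$ for the set of values of $X$, which has at least two elements, and $\pi(X)$ for the set of parents of $X$. All tables are listed in full, so their total number of entries is
$$N=\sum_{Y\in\mathbf V}\ \prod_{X\in\pi(Y)\cup\{Y\}}|\Omega(X)|.$$
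A network is *$k$-valued* if every variable has at most $k$ values. Throughout, $q=k!/2$.

### 2.1 Interpretations and local monotonicity

Following [KBT08], an *interpretation* of $X$ is a total ordering $\sigma$ of $\Omega(X)$, and $\sigma^T$ is its reverse. For a vector $v$ indexed by $\Omega(Y)$, put $v(S)=\sum_{y\in S}v(y)$. For an interpretation $\tau$ of $Y$, define
$$K_\tau=\{v: v(\Omega(Y))=0\text{ and }v(S)\ge0\text{ for every prefix }S\text{ of }\tau\}.$$
This is a convex cone with $K_{\tau^T}=-K_\tau$ and $K_\tau\cap-K_\tau=\{0\}$. We write $\mathbf e_y$ for the unit vector of $y$. For $y\ne y'$, we have $\mathbf e_y-\mathbf e_{y'}\in K_\tau$ if and only if $y<_\tau y'$. In this notation, the usual definition by stochastic dominance reads as follows.

**Definition (monotone arc).** An arc $(X,Y)$ is *isotone* under interpretations $(\sigma,\tau)$ if
$$\Pr(\cdot\mid x\mathbf z)-\Pr(\cdot\mid x'\mathbf z)\in K_\tau$$
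for all $x<_\sigma x'$ and all configurations $\mathbf z$ of $\pi(Y)\setminus\{X\}$. It is *antitone* if it is isotone under $(\sigma^T,\tau)$, and *monotone* if it is isotone or antitone.

Reversing both interpretations preserves isotonicity, and reversing either one preserves monotonicity. We call a pair $\{\sigma,\sigma^T\}$ a *label*. A variable with $j$ values has $j!/2$ labels. A node is *good* if all its incoming arcs are monotone; in particular, roots are good. The three problems have the same instances.

**Instance:** A network $\mathcal B$.

**Local Monotonicity:** Are there interpretations of the variables under which every arc is monotone?

**Max-Local Monotonicity:** Find interpretations that maximize the number of monotone arcs.

**Max-Nodes-Local Monotonicity:** Find interpretations that maximize the number of good nodes.

### 2.2 Approximation and constraint satisfaction

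An algorithm has *ratio* $\rho$ if it runs in polynomial time and returns a solution of value at least $\mathbf{opt}/\rho$. Algorithms are deterministic unless we say otherwise; for randomized ones we use the expected value. The *approximation threshold* of a problem is the infimum of the achievable constant ratios.

An instance of Max-2-CSP$_q$ is a list of constraints, each on at most two variables over an alphabet of size $q$. The *value* of an assignment is the fraction of constraints that it satisfies. Repeated constraints are allowed. Weights can therefore be removed by rounding and repetition, with an arbitrarily small change in all values. We use the following published results.

**(R1)** There are absolute constants $c_1,c_2>0$ with the following properties. Max-2-CSP$_q$ has a randomized algorithm with ratio $c_1q/\log q$ [KKT16]. For every $q\ge16$, it has no algorithm with ratio $c_2q/\log q$ unless P = NP [MNT22, the case of arity two].

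**(R2)** Let $G$ be a finite abelian group, let $a\ge3$, and let $C$ be a proper subgroup of $G^a$ whose projection on every two coordinates is all of $G^2$. Consider lists of constraints $(x_{v_1}-g_1,\dots,x_{v_a}-g_a)\in C$, with variables over $G$ and constants $g_i\in G$. For every $\eta>0$, it is NP-hard to distinguish optimal value at least $1-\eta$ from optimal value at most $|C|/|G|^a+\eta$ [Cha16, Theorem 1.1].

**(R3)** A 2-coloring *splits* a set if it is not constant on that set. Given a list of three-element sets, it is NP-hard to distinguish whether some 2-coloring splits all of them or every 2-coloring splits at most a fraction $24/25$ [Gur04].

**(R4)** For every $\eta>0$ and every bound on the number of answers, there is $\omega\in(0,1)$ with the following property. If a two-player one-round game has value at most $1-\eta$, then for all $t\ge1$ its $t$-fold parallel repetition has value at most $\omega^t$ [Raz98].

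**(R5)** A *$\lambda$-expander* is a regular multigraph whose normalized adjacency matrix has norm at most $\lambda$ on the vectors of sum zero. For every $\lambda>0$ there is $D$ such that a $D$-regular $\lambda$-expander on any number $m$ of vertices can be built in time polynomial in $m$ [AB09, Chapter 21]. In such a graph, the fraction of $t$-vertex walks that stay in a vertex set of density $\mu$ is at most $(\mu+\lambda)^{t-1}$. If $\mu>6\lambda$, it is at least $\mu(\mu-2\lambda)^{t-1}$ ([AFWZ95]; see [HLW06, Section 3]).

### 2.3 Constructing probability tables

A *pattern* for an arc $(X,Y)$ is a family $(r_x)_{x\in\Omega(X)}$ of integer vectors indexed by $\Omega(Y)$, all with the same coordinate sum. Patterns can be prescribed independently for all arcs, including arcs that enter the same node.

**Lemma 1.** *Given an acyclic directed graph with value sets and a pattern for every arc, one can construct strictly positive tables such that an arc with pattern $(r_x)$ is isotone under $(\sigma,\tau)$ if and only if $r_x-r_{x'}\in K_\tau$ for all $x<_\sigma x'$. The time needed is polynomial in $N$ and the size of the patterns.*

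*Proof.* In each pattern, subtract one of its vectors from all of them. This preserves differences and makes all coordinate sums zero. Let $R\ge1$ bound the absolute values of the resulting entries. Give the roots uniform distributions. For a node $Y$ with incoming patterns $r^1,\dots,r^d$, put
$$\Pr(y\mid x_1,\dots,x_d)=\frac1{|\Omega(Y)|}\Big(1+\frac1{2dR}\sum_{i=1}^d r^i_{x_i}(y)\Big).$$
These numbers are positive and sum to one over $y$. Two distributions that differ only in that parent $i$ has value $x$ or $x'$ differ by a positive multiple of $r^i_x-r^i_{x'}$. □

From now on we describe networks by their patterns. Our first pattern accepts exactly one pair of labels. We say that it *pins* its endpoints to these labels.

**Lemma 2.** *Let $X$ and $Y$ have $k$ values each, and choose a label for each of them. There is a pattern that makes $(X,Y)$ monotone for this pair of labels and for no other.*

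*Proof.* Name the values of both variables $1,\dots,k$, so that the chosen labels are those of the natural ordering. Put $r_i=k\mathbf e_i+i(\mathbf e_k-\mathbf e_1)$. Then
$$r_i-r_j=k(\mathbf e_i-\mathbf e_j)+(j-i)(\mathbf e_1-\mathbf e_k).$$
For $i<j$, both summands lie in the cone of the natural ordering. So the chosen pair makes the arc monotone.

Conversely, let the arc be monotone under $(\sigma,\tau)$. After reversals we may assume that $1<_\tau k$ and that the arc is isotone. Suppose that $i<_\sigma j$ and $j<_\tau i$. On the prefix of $\tau$ that ends in $j$, the vector $r_i-r_j$ has sum at most $-k+(k-1)<0$, a contradiction. Hence $\sigma=\tau$.

Now let $S$ be the prefix of $\tau$ that ends in $1$. It does not contain $k$. Thus $r_i(S)=k-i$ for $i\in S$, and $r_i(S)=-i$ for $i\notin S$. These numbers do not increase along $\sigma=\tau$. So $\tau$ lists both $S$ and its complement in increasing order. Since $S$ ends in $1$, we get $S=\{1\}$, and $\tau$ is the natural ordering. □

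For $k=3$, the vectors $(r_i+(4,2,1))/10$ are the rows of Table 1.

Our second pattern lets one arc perform many separate tests on the ordering of its head. Let $\Omega(Y)=\{*\}\cup U$ and $\Omega(X)=\{*\}\cup B_1\cup\dots\cup B_t$ be disjoint unions of nonempty sets. We call the sets $B_j$ *blocks*. For each $x\ne*$, let $p_x$ be an integer vector indexed by $\Omega(Y)$, with coordinate sum zero and $|p_x(S)|\le2$ for all $S$. The *block pattern* of these vectors is
$$r_*=0,\qquad r_x=p_x-5jw\quad(x\in B_j),\qquad\text{where } w=\sum_{u\in U}(\mathbf e_*-\mathbf e_u).$$
It tests the condition
$$p_x-p_{x'}\in K_\tau\quad\text{whenever $x<_\sigma x'$ lie in the same block.}\tag{1}$$

**Lemma 3.** *Let $(X,Y)$ have a block pattern.*

*(a) If the arc is monotone under $(\sigma,\tau)$, then $*$ is at an end of both orderings. Once both are written with $*$ first, (1) holds.*

*(b) If $\tau$ begins with $*$, $\sigma$ lists $*,B_1,\dots,B_t$ in this order, and (1) holds, then the arc is isotone.*

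*Proof.* (a) After reversals, we may assume that the arc is isotone and that $*<_\sigma x$ for some $x$, say $x\in B_j$. Then $r_*-r_x=5jw-p_x\in K_\tau$. This vector is negative at every $u\in U$, so $\tau$ begins with $*$. For each $x'\ne*$, the vector $r_{x'}-r_*$ is negative at $*$ and so is not in $K_\tau$. Hence $\sigma$ begins with $*$ as well. Within a block we have $r_x-r_{x'}=p_x-p_{x'}$, which gives (1).

(b) Pairs in the same block are covered by (1). Let $S$ be a nonempty proper prefix of $\tau$. Then $w(S)=|U\setminus S|\ge1$. Every other pair $x<_\sigma x'$ therefore satisfies $(r_x-r_{x'})(S)\ge5-2-2>0$. □

## 3 Local Monotonicity

In this section we find the number of values at which making all arcs monotone becomes hard.

### 3.1 At most three values

For a given arc $(X,Y)$, call a label of $X$ and a label of $Y$ *partners* if they make the arc monotone. This relation is the *monotonicity scheme* of [KBT08]. A scheme is *factorizing* if it is a Cartesian product of two sets of labels, possibly empty. We call it a *matching* if no label has two partners. The first step of the next proof uses the observation on equal distributions from [KBT08, Lemma 6].

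**Lemma 4.** *In a 3-valued network, every monotonicity scheme is factorizing or a matching.*

*Proof.* A binary variable has only one label, so an arc with a binary endpoint has a factorizing scheme. Let $X$ and $Y$ have three values. A label is then determined by its middle value, or equivalently by its two ends. Write $f_y(x,\mathbf z)=\Pr(y\mid x\mathbf z)$.

Suppose first that two values $x,x'$ give the same distribution of $Y$ for every $\mathbf z$. If the third value also gives this distribution, all labels are partners. Otherwise, the label with the third value in the middle has no partner, because $K_\tau\cap-K_\tau=\{0\}$. The other two labels are exchanged by swapping $x$ and $x'$, so they have the same partners. The scheme is factorizing.

We may thus assume that every two values of $X$ give different distributions for some $\mathbf z$. For each $\tau$, at most one $\sigma$ then makes the arc isotone. So each label of $Y$ has at most one partner.

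Say that $f_y$ *rises* along $\sigma$ if it is nondecreasing in $x$ for every $\mathbf z$, and that it *falls* if it is nonincreasing for every $\mathbf z$. The label of $Y$ with ends $a,b$ is a partner of the label of $\sigma$ exactly when one of $f_a,f_b$ rises and the other falls.

Suppose that some $f_y$ does not depend on $x$. Then it both rises and falls, and each of the other two functions rises exactly when the remaining one falls. All three labels of $Y$ then have the same partners, and the scheme is factorizing. So assume that all three functions depend on $x$. None of them can then both rise and fall along an ordering.

If the scheme is not a matching, the label of some $\sigma=(x_1<x_2<x_3)$ has two partners, say with ends $a,b$ and $a,c$. After reversing $\sigma$ if necessary, $f_b$ and $f_c$ both rise along $\sigma$. Since they depend on $x$, there are $\mathbf z,\mathbf z'$ with
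$$f_b(x_1,\mathbf z)<f_b(x_3,\mathbf z),\qquad f_c(x_1,\mathbf z')<f_c(x_3,\mathbf z').$$
If an ordering puts $x_1$ before $x_3$, neither function falls along it. Otherwise, neither rises. So the label with ends $b,c$ has no partner. The label of $\sigma$ is then the only label of $X$ with partners, and the scheme is factorizing. □

**Theorem 5.** *Local Monotonicity can be decided in polynomial time on 3-valued networks.*

*Proof.* Compute all schemes from the tables. A factorizing scheme only restricts the allowed labels of each endpoint separately. Record these restrictions and delete the corresponding arcs. By Lemma 4, the remaining schemes are matchings. In each connected component of what remains, the label of one node therefore determines all other labels or leads to a contradiction. Try the at most three labels of one node in each component, propagate, and check all schemes and restrictions. □

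### 3.2 Four or more values

We reduce from the splitting problem of (R3). Write each triple $C$ of the instance as $(v_0,v_1,v_2)$. An ordering of three symbols $c_0,c_1,c_2$ *encodes* the coloring of $C$ in which $v_h$ has color 1 if and only if $c_h<c_{h+1}$, with indices modulo 3. We use the familiar fact that the six orderings encode exactly the six splitting colorings; a constant coloring would correspond to a cycle.

Consider the following game. A triple $C$ is chosen uniformly. Each of two players independently receives a uniformly random *question* from $\{C,v_0,v_1,v_2\}$. A player answers a triple with a splitting coloring, and an element with a color. The players win if their answers agree on all elements that both have colored.

Suppose that every coloring splits at most $24/25$ of the triples. The second player's answers to elements form a coloring, which is constant on $C$ with probability at least $1/25$. In that case it differs from the first player's answer to $C$ at some element $v_h$. The questions are $C$ and $v_h$ with probability $1/16$. The value of the game is therefore at most $1-1/400$. By (R4), its $t$-fold repetition has value at most $\omega^t$, for an absolute constant $\omega<1$.

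We build a network in which every two parents of a node play this repeated game. The use of many provers with pairwise tests follows Feige [Fei98]. Fix $k\ge4$ and $d\ge2$, and put $t=\lfloor(k-1)/3\rfloor$.

* For each $i\le d$ and each sequence $Q=(Q_1,\dots,Q_t)$ of questions, there is a root $X_{i,Q}$. Its values are $*$ and blocks $B_1,\dots,B_t$. If $Q_j$ is a triple, then $B_j=\{b_{j,0},b_{j,1},b_{j,2}\}$, and an ordering of $B_j$ encodes a splitting coloring as above. If $Q_j$ is an element, then $B_j=\{b_{j,0},b_{j,1}\}$, and an ordering encodes color 1 if and only if $b_{j,0}<b_{j,1}$.
* There is a leaf for each choice of triples $C_1,\dots,C_t$ and sequences $Q^1,\dots,Q^d$ in which every $Q^i_j$ is one of the four questions for $C_j$. Its values are $*$ and the symbols $c_{j,h}$, for $j\le t$ and $h\in\{0,1,2\}$. Its parents are $X_{1,Q^1},\dots,X_{d,Q^d}$.
* The arc from $X_{i,Q^i}$ to this leaf has the block pattern with $p_x=\mathbf e_{\phi(x)}-\mathbf e_*$. If $Q^i_j=C_j$, then $\phi(b_{j,h})=c_{j,h}$ for all $h$. If $Q^i_j$ is the element $v_h$ of $C_j$, then $\phi(b_{j,0})=c_{j,h}$ and $\phi(b_{j,1})=c_{j,h+1}$.

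Every variable has at most $3t+1\le k$ values. For fixed $k$ and $d$, the network has polynomial size. Condition (1) says precisely that $\phi$ preserves the ordering of each block.

**Theorem 6.** *There is an absolute constant $\gamma>0$ such that the following holds for all fixed $k\ge4$ and $d\ge2$. For $k$-valued networks with at most $d$ parents per node, it is NP-hard to distinguish whether all arcs can be made monotone, or at most a fraction*
$$\frac1d+\Big(1-\frac1d\Big)2^{-\gamma k}$$
*of them. In particular, Local Monotonicity is NP-complete for $k=4$ and $d=2$.*

*Proof.* Suppose that some coloring splits all triples. Order each root with $*$ first and its blocks in sequence, each block encoding the answer given by this coloring. Order each leaf with $*$ first, such that $c_{j,0},c_{j,1},c_{j,2}$ encode the coloring of $C_j$ for every $j$. Then every map $\phi$ preserves the ordering of every block. By Lemma 3(b), all arcs are monotone.

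Now suppose that every coloring splits at most $24/25$ of the triples, and fix any interpretations. Reverse those that end in $*$. For each $i$, the orderings of the blocks of the roots $X_{i,Q}$ define a strategy for one player in the repeated game. The ordering of a leaf encodes a coloring of each of its triples $C_j$. By Lemma 3(a), a parent whose arc is monotone gives answers that agree with these colorings. Any two such parents therefore win all $t$ rounds.

Choose a leaf uniformly, and let $J$ be its number of monotone incoming arcs. For $i\ne i'$, the pair $(Q^i,Q^{i'})$ is distributed as the questions of the repeated game. Together with Jensen's inequality, this gives
$$\mathbb E[J]\,(\mathbb E[J]-1)\le\mathbb E[J(J-1)]\le d(d-1)\omega^t.$$
Write $\mathbb E[J]=1+(d-1)\psi$. As $\psi\le1$, we have $\mathbb E[J]\ge d\psi$. If $\psi>0$, the left side is thus at least $d(d-1)\psi^2$. In all cases $\psi\le\omega^{t/2}$. The fraction of monotone arcs is $\mathbb E[J]/d=1/d+(1-1/d)\psi$. Since $t\ge k/6$, we can take $\gamma=\frac1{12}\log_2(1/\omega)$.

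Finally, Local Monotonicity is in NP, because given interpretations can be checked against the tables. □

**Corollary 7.** *Consider Max-Local Monotonicity on $k$-valued networks with at most $d$ parents per node, for fixed $k$ and $d$. It has an algorithm with ratio $d$. Unless P = NP, the following hold even on networks in which all arcs can be made monotone.*

*(a) For every $d\ge2$ and $\varepsilon>0$, ratio $d-\varepsilon$ is impossible for all sufficiently large $k$.*

*(b) For $k\ge4$ and $d\ge2^{\gamma k}$, ratio $2^{\gamma k-1}$ is impossible.*

*Proof.* Both lower bounds follow from Theorem 6. For the algorithm, divide the arcs into $d$ classes such that no node has two incoming arcs in one class. Each class is a forest. Using the schemes of the original network, dynamic programming maximizes the number of monotone arcs in a class. One of the classes contains at least a fraction $1/d$ of the monotone arcs of an optimal solution. □

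### 3.3 An unbounded number of values

An instance of Betweenness consists of a set $U$ and a list of triples $(a,b,c)$ of distinct elements. The question is whether $U$ can be ordered such that $b$ lies between $a$ and $c$ in every triple. This problem is NP-complete [Opa79].

We construct one arc $(X,Y)$ with $\Omega(Y)=\{*\}\cup U$ and a block pattern. For each triple, $X$ has two blocks of size two. The vectors $p_x$ of the first block are $0$ and $\mathbf e_b+\mathbf e_c-2\mathbf e_a$. Those of the second are $0$ and $\mathbf e_a+\mathbf e_b-2\mathbf e_c$.

**Theorem 8.** *If the number of values is not bounded, Local Monotonicity is NP-complete on networks with two nodes. Hence Max-Local Monotonicity then has no finite ratio unless P = NP.*

*Proof.* The vector $\mathbf e_b+\mathbf e_c-2\mathbf e_a$ has prefix sums of both signs exactly when $a$ lies between $b$ and $c$. The two nonzero vectors of a triple thus both lie in $K_\tau\cup-K_\tau$ exactly when neither $a$ nor $c$ is in the middle, that is, when $b$ is.

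If the arc is monotone, Lemma 3(a) therefore shows that $\tau$ solves the Betweenness instance. Conversely, obtain $\tau$ from a solution by placing $*$ in front. Each block can then be ordered to satisfy (1), and Lemma 3(b) applies. An algorithm with a finite ratio would distinguish optimum 1 from optimum 0. □

## 4 Max-Local Monotonicity

Fix $k\ge3$. A *term* is a constraint $(x_u=\alpha)\wedge(x_v=\beta)$ on two distinct variables. By Lemma 2, an arc can express any term over an alphabet of size $q$. Two obstacles remain before a list of terms can be turned into a network: a network has no parallel arcs, and its tables grow exponentially with the number of parents. We remove both at an arbitrarily small cost.

### 4.1 Reducing the degree

Call a list of terms *simple* if no two terms involve the same pair of variables. The next lemma combines standard devices: expanders on the occurrences of a variable [PY91], decoding from a random copy of each variable [Tre01], and Lindsey's bound for inner products.

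**Lemma 9.** *For every $q$ and $\delta>0$ there are a constant $\Delta$ and a polynomial-time algorithm that does the following. Given a nonempty list $I$ of terms over $q$ letters, it returns a number $M>0$ and a simple list $I'$ in which each variable occurs at most $\Delta$ times, such that:*

*(a) some assignment satisfies at least $M(\mathbf{opt}(I)-\delta)$ terms of $I'$;*

*(b) from an assignment that satisfies $Mz$ terms of $I'$, an assignment for $I$ of value at least $z-\delta$ can be computed in polynomial time.*

*Proof.* There are two steps, each of which replaces every variable by a set of copies. To *decode* an assignment to the copies, let each old variable independently take the value of a uniformly random one of its copies. For each step we prove:

> (∗) For every assignment to the copies, the number of satisfied new terms, divided by a fixed scale, is within $\delta/2$ of the expected value of the decoded assignment.

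We take $M$ to be the scale of the second step. The scale of the first step will be its number of terms. Then (a) follows by giving all copies the values of an optimal assignment. Part (b) follows by decoding twice, using the method of conditional expectations.

*Step 1: bounded degree.* Let $I$ have $m$ terms, and let $O_v$ be the set of terms that contain $x_v$. Discard unused variables. Put $\lambda=\delta/(4q)$. On each $O_v$, build a $D$-regular $\lambda$-expander with normalized adjacency matrix $A_v$.

The copies of $x_v$ are the variables $x_{v,e}$ with $e\in O_v$. Replace each term $e$, say $(x_u=\alpha)\wedge(x_v=\beta)$, by the $D^2$ terms
$$(x_{u,e'}=\alpha)\wedge(x_{v,e''}=\beta),$$
where $e'$ and $e''$ run, with multiplicity, over the neighbors of $e$ in the expanders on $O_u$ and $O_v$. There are $mD^2$ new terms, and each copy occurs in $D^2$ of them.

Fix an assignment to the copies. Let $f_{v,\alpha}:O_v\to\{0,1\}$ indicate the copies with value $\alpha$, and let $\mu_{v,\alpha}$ be its mean. Of the terms that replace $e$, a fraction $(A_uf_{u,\alpha})(e)\cdot(A_vf_{v,\beta})(e)$ is satisfied. The decoded assignment satisfies $e$ with probability $\mu_{u,\alpha}\mu_{v,\beta}$. All four factors lie in $[0,1]$. So the averages of these two products over $e$ differ by at most
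$$\frac1m\sum_v\sum_\alpha\sum_{e\in O_v}\big|(A_vf_{v,\alpha})(e)-\mu_{v,\alpha}\big|.$$
By Cauchy–Schwarz, the innermost sum is at most $\sqrt{|O_v|}\cdot\lambda\|f_{v,\alpha}-\mu_{v,\alpha}\|_2\le\lambda|O_v|$. As $\sum_v|O_v|=2m$, the difference is at most $2q\lambda=\delta/2$. This proves (∗) with scale $mD^2$.

*Step 2: no parallel terms.* We now work with the list from Step 1. Fix a prime $p\ge\max\{D^2,2/\delta\}$. Give each term $e$ a color $c(e)\in\mathbb F_p$, using different colors for terms on the same pair of variables.

The copies of a variable $x_u$ are the variables $x_{u,s}$ with $s\in\mathbb F_p^4$. Replace each term $e$, say $(x_u=\alpha)\wedge(x_v=\beta)$, by all terms
$$(x_{u,s}=\alpha)\wedge(x_{v,s'}=\beta)\qquad\text{with } s\cdot s'=c(e).$$
Two copies determine their inner product, so the new list is simple. Each copy occurs at most $\Delta=D^2p^4$ times.

Fix an assignment. Let $S$ index the copies of $x_u$ with value $\alpha$, and $S'$ those of $x_v$ with value $\beta$. With $\zeta$ a primitive complex $p$-th root of unity, the number of satisfied terms among those that replace $e$ is
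$$\frac1p\sum_{h\in\mathbb F_p}\zeta^{-hc(e)}\sum_{s\in S,\ s'\in S'}\zeta^{h\,s\cdot s'}.$$
The contribution of $h=0$ is $|S||S'|/p$. For $h\ne0$, the matrix $(\zeta^{h\,s\cdot s'})_{s,s'}$ has orthogonal rows of norm $p^2$. The inner sum then has absolute value at most $p^2\sqrt{|S||S'|}\le p^6$. After division by $p^7$, the count is therefore within $1/p\le\delta/2$ of $(|S|/p^4)(|S'|/p^4)$. The latter is the probability that the decoded assignment satisfies $e$. Averaging over $e$ proves (∗) with scale $M=mD^2p^7$. □

### 4.2 Equivalence with Max-2-CSP

**Theorem 10.** *Fix $k\ge3$, $\rho\ge1$ and $\varepsilon>0$, and let $q=k!/2$.*

*(a) An algorithm with ratio $\rho$ for Max-2-CSP$_q$ gives one with ratio $\rho$ for Max-Local Monotonicity on $k$-valued networks.*

*(b) An algorithm with ratio $\rho$ for Max-Local Monotonicity on $k$-valued networks gives one with ratio $\rho+\varepsilon$ for Max-2-CSP$_q$.*

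*The two problems therefore have the same approximation threshold. Both reductions are deterministic, and they also apply to randomized algorithms.*

*Proof.* (a) For each node, fix a map from the alphabet onto its set of at most $q$ labels. Each arc becomes the constraint that the two resulting labels are partners. For fixed $k$, these constraints can be computed in polynomial time. The number of satisfied constraints equals the number of monotone arcs.

(b) Extend each constraint on fewer than two variables by dummy variables. Then split each constraint into one term for each of its satisfying pairs, as in [KKT16]. This does not change the number of constraints that any assignment satisfies. If no terms remain, the instance is trivial. Otherwise, a random assignment shows that the resulting list $I$ has $\mathbf{opt}(I)\ge q^{-2}$.

Choose $\delta>0$ with $1/\rho-2\delta q^2\ge1/(\rho+\varepsilon)$, and apply Lemma 9. For each variable of $I'$, create a node with $k$ values, and identify its $q$ labels with the alphabet. Number the nodes. For each term, add an arc from its lower to its higher endpoint, and use Lemma 2 to pin the endpoints to the labels that the term requires.

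The graph is acyclic, has no parallel arcs, and has degree at most $\Delta$. So each table has at most $k^{\Delta+1}$ entries, and Lemma 1 constructs the network in polynomial time. An arc is monotone if and only if its term is satisfied.

By Lemma 9(a), the assumed algorithm makes at least $M(\mathbf{opt}(I)-\delta)/\rho$ arcs monotone. Lemma 9(b) then yields an assignment for $I$ of value at least
$$\frac{\mathbf{opt}(I)}\rho-2\delta\ \ge\ \mathbf{opt}(I)\Big(\frac1\rho-2\delta q^2\Big)\ \ge\ \frac{\mathbf{opt}(I)}{\rho+\varepsilon}.$$
For a randomized algorithm, the same inequalities hold in expectation. □

**Corollary 11.** *There are absolute constants $c,C>0$ such that, for every fixed $k\ge3$, Max-Local Monotonicity on $k$-valued networks*

*(a) is in APX, and has a randomized algorithm with ratio $C\,(k-1)!/\log k$;*

*(b) has no algorithm with ratio $c\,(k-1)!/\log k$ unless P = NP, even if all probabilities are positive and all degrees are bounded by a constant depending only on $k$.*

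*Proof.* Uniformly random labels make each arc with a nonempty scheme monotone with probability at least $q^{-2}$. Conditional expectations give a deterministic algorithm with ratio $q^2$, so the problem is in APX.

We have $q/\log q=\Theta(k!/(k\log k))=\Theta((k-1)!/\log k)$. Theorem 10 and (R1) now give the randomized algorithm. They also give (b) for $k\ge5$, where $q\ge16$; the networks constructed in Theorem 10(b) have the stated form. For $k=3,4$, take $c$ so small that the ratio in (b) is below 1. □

## 5 Max-Nodes-Local Monotonicity

For the node problem, the best ratio grows with the size of the network even when $k$ is fixed. The reason is that each additional parent multiplies the size of a table by $k$, while it can divide the probability that the node is good by $q$. Fix $k\ge3$, and put
$$\beta=\frac{\log q}{\log k},\qquad\theta=\frac\beta{1+\beta}=\frac{\log q}{\log(kq)}.$$

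### 5.1 An approximation algorithm

The algorithm derandomizes a uniformly random choice of labels by conditional expectations. This takes polynomial time. Indeed, once the label of $Y$ is fixed, its incoming arcs are monotone independently of each other. Given any partial labeling, the probability that $Y$ is good is thus an average of at most $q$ products over its parents.

**Theorem 12.** *For fixed $k\ge3$, Max-Nodes-Local Monotonicity on $k$-valued networks has an algorithm with ratio $2N^\theta$.*

*Proof.* We first show that $j!/2\le j^\beta$ for $2\le j\le k$. Write $j!/2=j^{b}$. Since $j!/2$ is a product of $j-2$ factors that are at most $j$, we have $b\le j$. Hence
$$(j+1)^b=(1+1/j)^b\,j!/2\le3\cdot j!/2\le(j+1)!/2.$$
So the exponent $b$ is nondecreasing in $j$, and it equals $\beta$ at $j=k$.

Put $T=N^{1/(1+\beta)}$, so that $T^\beta=N/T=N^\theta$. Let $F$ be the number of nodes that can be made good and whose tables have at most $T$ entries. By the inequality just proved, such a node and its parents have at most $T^\beta$ joint labelings. The node is therefore good with probability at least $T^{-\beta}$.

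It follows that the algorithm finds $A\ge FT^{-\beta}$ good nodes. Also $A\ge1$, because the graph has a root. At most $N/T$ nodes have a table with more than $T$ entries. Thus
$$\mathbf{opt}\le F+N/T\le(T^\beta+N/T)A=2N^\theta A.\qquad□$$

### 5.2 Non-approximability

We apply (R2) with $G=\mathbb Z_q$ and a Hadamard-type subgroup. For $b\ge2$, put $a=2^b-1$, index the coordinates by the nonzero vectors $u\in\{0,1\}^b$, and let
$$C=\{(u\cdot g)_u: g\in\mathbb Z_q^b\}.$$
Then $|C|=q^b$. Take distinct indices $u,v$. After exchanging them if necessary, there are $i,j$ with $u_i=1$, $v_i=0$ and $v_j=1$. The corresponding $2\times2$ minor is 1, so $g\mapsto(u\cdot g,v\cdot g)$ is onto $\mathbb Z_q^2$.

Taking $\eta=q^{b-a}\le1/3$ in (R2), we find that it is NP-hard to distinguish

* *yes-instances*, of optimal value at least $1-q^{b-a}$, from
* *no-instances*, of optimal value at most $2q^{b-a}$.

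Each constraint involves at most $a$ variables, and at most $q^b$ assignments to these variables satisfy it. Let the instance have $n$ variables and $m$ constraints. We may assume that $n$ is larger than any given constant.

For a list $W$ of $t$-tuples of constraints, we construct a network $\mathcal B(W)$ in which every variable has $k$ values.

* Each of the $n$ variables becomes a root, whose labels are identified with $\mathbb Z_q$.
* For each tuple in $W$, and each assignment to the variables of that tuple that satisfies all its $t$ constraints, there is a leaf. Its parents are these variables.
* Each arc into a leaf pins the parent to its assigned label. All these arcs pin the leaf to the same label.

Once the roots are labeled, a leaf can be made good exactly when its assignment agrees with their labels. A tuple thus contributes one good leaf if all its constraints are satisfied, and none otherwise. It has at most $q^{bt}$ leaves, each with at most $at$ parents. Therefore
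$$\mathbf{opt}(\mathcal B(W))=n+\max_x Z_x,\qquad N\le kn+|W|\,q^{bt}k^{at+1},\tag{2}$$
where $Z_x$ is the number of tuples in $W$ all of whose constraints are satisfied by the assignment $x$.

It remains to choose $W$. We use two methods of gap amplification known from the clique problem: random sampling [BS92, Zuc96] and expander walks [AFWZ95].

**Theorem 13.** *Fix $k\ge3$, and consider Max-Nodes-Local Monotonicity on $k$-valued networks.*

*(a) For every $\varepsilon>0$, there is no algorithm with ratio $N^{\theta-\varepsilon}$ unless NP ⊆ BPP.*

*(b) There is $\delta>0$, depending on $k$, such that there is no algorithm with ratio $N^\delta$ unless P = NP. Likewise, the problem is not in APX unless P = NP.*

*Proof.* (a) We may assume $\varepsilon<\theta$. Choose $b$ so large that $(kq)^{\varepsilon a}\ge16q^b$, which is possible as $a=2^b-1$. Put $t=\lceil\log_2n\rceil$. Let $W$ consist of $L=nq^{(a-b)t}$ independent, uniformly random $t$-tuples. By (2) and $n\le2^t$,
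$$N\le kn+kn(kq)^{at}\le2k\,2^t(kq)^{at},$$
so the network has polynomial size.

In a no-instance, every $Z_x$ is binomial with mean at most $L(2q^{b-a})^t=n2^t$. We use the Chernoff bound $\Pr[Z\ge R]\le2^{-R}$, valid for $R\ge6\,\mathbb E[Z]$, with $R=6qn2^t$. A union bound over the $q^n$ assignments shows that $\mathbf{opt}\le7qn2^t$, except with probability $2^{-n}$.

In a yes-instance, some $Z_x$ has mean at least $L2^{-t}\ge n$. By the Chernoff bound for the lower tail, $\mathbf{opt}\ge L2^{-t-1}$, except with probability $\exp(-n/8)$.

The quotient of these two bounds is
$$g=\frac{q^{(a-b)t}}{14q\cdot4^t}.$$
Since $(kq)^\theta=q$ and $0<\theta-\varepsilon<1$, we have $N^{\theta-\varepsilon}\le2k\,2^tq^{at}(kq)^{-\varepsilon at}$. Hence
$$\frac g{N^{\theta-\varepsilon}}\ \ge\ \frac1{28kq}\left(\frac{(kq)^{\varepsilon a}}{8q^b}\right)^t\ \ge\ \frac{2^t}{28kq}\ >\ 1$$
for large $n$. Run an algorithm with ratio $N^{\theta-\varepsilon}$, and accept if it finds more than $7qn2^t$ good nodes. This distinguishes yes-instances from no-instances with error probability tending to zero. So NP ⊆ BPP.

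(b) Take $b=3$. Yes-instances then have value at least $80/81$, and no-instances have value at most $2/81<1/16$. Build a $D$-regular $\frac1{16}$-expander on the $m$ constraints, and put $t=\lceil\log_2(n+m)\rceil$. Let $W$ list every $t$-vertex walk $n8^t$ times. Then $n\le|W|8^{-t}$. By (2), $N\le2^{\kappa t}$ for a constant $\kappa$ that depends only on $k$, so the construction takes polynomial time.

By (R5) and (2), a yes-instance gives $\mathbf{opt}\ge|W|2^{-t}$. A no-instance gives
$$\mathbf{opt}\le n+|W|8^{1-t}\le9|W|8^{-t}.$$
The quotient is $4^t/9$. For large $n$ it exceeds any given constant, and it also exceeds $2^t\ge N^{1/\kappa}$. Take $\delta=1/\kappa$. □

Each probability in these networks has $O(\log N)$ bits. Theorems 12 and 13 therefore also hold when $N$ denotes the length of the input.

## 6 Conclusion

For a fixed number $k\ge3$ of values, maximizing the number of monotone arcs is exactly as hard to approximate as a general system of binary constraints over $k!/2$ letters. Counting good nodes is much harder: unless NP ⊆ BPP, the best exponent of $N$ in the ratio is $1/2$ for three values, and it tends to 1 as $k$ grows. Making all arcs monotone is easy with three values per variable, whatever the treewidth, and NP-complete with four.

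Two questions remain. First, our lower bound with the optimal exponent $\theta$ uses a randomized reduction, and we have not derived it from P ≠ NP alone. Second, on networks in which all arcs can be made monotone, our lower bound for the arc problem is $2^{\Omega(k)}$, whereas the upper bound is $2^{O(k\log k)}$. We do not know which of these gives the right order of the exponent.
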